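# Can a slowly cycling stepsize make gradient averaging diverge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the polynomial gradient averaging method of Xu and Luo tolerates a stepsize that slowly rises and falls, as the plain stochastic gradient method does. It does on every quadratic and, with exact gradients, in dimension one. In general it does not. Fix any averaging exponent, any condition number above one, and any nonconstant smooth stepsize cycle, repeated over sufficiently long, polynomially growing periods. We construct an infinitely differentiable, strongly convex objective on which the iterates diverge, with probability close to one under noise of bounded variance. We also determine the exact worst-case exponent of growth or decay. For geometrically growing periods, this exponent gives the boundary between convergence and divergence.

## 1 Introduction

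Consider the minimization of a strongly convex function $F$ with Lipschitz gradient, given unbiased estimates $g_k$ of $\nabla F(x_k)$. The stochastic gradient (SG) method iterates $x_{k+1}=x_k-\alpha_kg_k$. Xu and Luo (2020) replace $g_k$ by a weighted average of all past gradients:

$$
x_{k+1}=x_k+\alpha_km_k,\qquad m_k=-\frac1{S_k}\sum_{j=1}^kj^pg_j,\qquad S_k=\sum_{j=1}^kj^p,\qquad p>0. \tag{1}
$$

Their algorithm leaves the stepsize open, and their analysis takes $\alpha_k=s/(k+\sigma)$.

SG is insensitive to the fine structure of its stepsizes. If $\alpha_k\asymp k^{-\beta}$ with $0<\beta<1$, the standard analysis gives an expected error $\mathcal O(k^{-\beta})$, whether or not $\alpha_k$ is monotone. We ask whether (1), whose memory is a fixed fraction of the whole run, has the same tolerance when the stepsize changes very slowly.

It does not. For example, take

$$
\alpha_k=k^{-0.6}\big(1+0.01\sin k^{0.05}\big).
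$$

These stepsizes satisfy the Robbins–Monro conditions, and (1) has expected error $\mathcal O(k^{-0.6})$ on every strongly convex quadratic. Yet for every $p$, including the recommended $p=20$, it diverges on some $C^\infty$ objective with condition number $1.01$.

Our main contribution is the exact size of this effect. Let $l$ and $L$ be the constants of strong convexity and smoothness, and put

$$
\chi=\frac{\sqrt L-\sqrt l}{\sqrt L+\sqrt l}.
$$

We multiply a decaying stepsize by a periodic profile $c$, evaluated at $k^\gamma$ with small $\gamma$ or at $\log k$.

- **Polynomial cycles, $c(k^\gamma)$.** Suppose $c$ rises once and falls once per period. The worst-case asymptotic growth factor of the error per cycle is exactly
$$
\left(\frac{\max c}{\min c}\right)^{2\chi/(4-\chi^2)},
$$
whatever $p$ is. Divergence persists under noise, and it occurs in a dimension that is an absolute constant.
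- **Geometric cycles, $c(\log k)$.** Compare the total variation of $\log(k^{2p+1}/\alpha_k)$ over a late cycle with its net increase. If their ratio is below $2/\chi$, the method converges on the whole class. If it is above $2/\chi$, the method diverges on some member. For stepsizes of order $s/k$, this holds for large $s$.

The reason is that (1) is an oscillator whose friction can become negative while the stepsize rises. Friction acts only on kinetic energy. On a quadratic, the kinetic energy averages half of the total, so the gains and losses caused by the profile cancel. On a general objective its share can range from $1/(2+\chi)$ to $1/(2-\chi)$. We build one fixed objective on which the share is small when the friction is positive and large when it is negative.

### 1.1 Related Work

**Gradient averaging.** Polynomially weighted gradient memory was also studied by Gadat, Panloup and Saadane (2018) and by Orvieto, Kohler and Lucchi (2019). Cabot, Engler and Gadat (2009) related long memory to an oscillator with vanishing friction. We take the method (1) from Xu and Luo (2020), but use neither their variance dominant condition nor their theorems.

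**Rates with positive friction.** For friction $r/t$, Su, Boyd and Candès (2016) and Attouch et al. (2018) obtained the rate $t^{-2r/3}$ on strongly convex functions. Aujol, Dossal and Rondepierre (2019) improved it by comparing $F(x)-F_*$ with $\langle\nabla F(x),x-x_*\rangle$. Our upper bound adapts their energy argument to friction of both signs. Pasechnyuk-Vilensky and Takáč (2026b) determine the exact rate for constant friction over all strongly convex functions. In these settings the energy decreases, so divergence is impossible.

**Failures of momentum.** With constant parameters, the heavy ball method can cycle (Lessard, Recht and Packard, 2016; Goujaud, Taylor and Dieuleveut, 2023), even in dimension one (Fotopoulos et al., 2026). Hernanz (2026) studies spiral trajectories, and Pasechnyuk-Vilensky and Takáč (2026a) characterize the convergent constant parameters. These failures disappear when the stepsize is small (Ghadimi, Feyzmahdavian and Johansson, 2015), whereas ours occurs with stepsizes tending to zero. From Goujaud, Taylor and Dieuleveut we borrow the use of locally quadratic objectives for robustness, and of convolution and rescaling for smoothness.

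**Cyclic stepsizes.** Cyclic schedules are common in practice (Smith, 2017; Loshchilov and Hutter, 2017). Goujaud et al. (2022) analyze them with momentum on quadratics, and locally on other objectives. Our results show that quadratics need not predict global behavior, even for very slow cycles.

**Fermi acceleration.** Gelfreich and Turaev (2008) showed that a slowly driven Hamiltonian system can gain unbounded energy by switching between families of periodic orbits. Shah, Turaev and Rom-Kedar (2010) found exponential growth in a billiard. The switching mechanism is theirs. What appears to be new here is its realization for an optimization method on objectives of any condition number above one, together with the sharp exponent and robustness to noise.

### 1.2 Paper Organization

Section 2 states the assumptions. Section 3 rewrites the method as an oscillator. Section 4 proves the upper bounds and then constructs matching objectives. Section 5 concludes.

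## 2 Assumptions

### 2.1 Assumption on the objective

**Assumption 1 (Smoothness and strong convexity).** We have $0<l<L$ and $F\in\mathcal F_{l,L}(\mathbb R^d)$, the class of $l$-strongly convex functions with $L$-Lipschitz gradient.

Write $x_*$ for the minimizer, $F_*=F(x_*)$, and $\Lambda=\sqrt{lL}$. We use the following extension theorem.

**Lemma 1 (Wells, 1973).** Let $\Omega\subset\mathbb R^d$ be any set, with data $f:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^d$. Some $F\in\mathcal F_{l,L}(\mathbb R^d)$ has $F=f$ and $\nabla F=g$ on $\Omega$ if and only if, for all $x,y\in\Omega$,

$$
\Big|f(x)-f(y)-\tfrac12\langle g(x)+g(y),\Delta x\rangle\Big|\le\frac\chi2\langle\Delta g,\Delta x\rangle-\frac{\|\Delta g-\Lambda\Delta x\|^2}{2(L-l)}, \tag{2}
$$

where $\Delta x=x-y$ and $\Delta g=g(x)-g(y)$.

This is Proposition 3.2 and Theorem 3.4 of Azagra, Le Gruyer and Mudarra (2018), applied to $F-\frac{L+l}4\|\cdot\|^2$ with Lipschitz constant $\frac{L-l}2$. For finite sets it is the interpolation theorem of Taylor, Hendrickx and Glineur (2017). Taking $y=x_*$ and dropping the last term gives

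$$
\frac{1-\chi}2\langle\nabla F(x),x-x_*\rangle\le F(x)-F_*\le\frac{1+\chi}2\langle\nabla F(x),x-x_*\rangle. \tag{3}
$$

For quadratics, (3) holds with $\chi$ replaced by $0$.

### 2.2 Assumption on the variance

Let $\mathbb E_k$ denote expectation given the history before $g_k$ is drawn.

**Assumption 2 (Variance bound).** There are $M,M_V\ge0$ such that

$$
\mathbb E_kg_k=\nabla F(x_k),\qquad \mathbb E_k\|g_k-\nabla F(x_k)\|^2\le M+M_V\|\nabla F(x_k)\|^2.
$$

### 2.3 Assumption on the stepsize

**Assumption 3 (Slow cycles).** For some $s>0$, $\sigma\ge0$ and a positive periodic $C^\infty$ function $c$,

$$
\alpha_k=\frac{s\,c(\tau_k)}{(k+\sigma)^\beta},
$$

and one of the following holds.

- **(G)** $\tau_k=\log k$ and $0<\beta\le1$. In this case we set $\gamma=0$.
- **(P)** $\tau_k=k^\gamma$, $0<\beta<1$, $0<\gamma<(1-\beta)/4$, and $c$ is nonconstant.

When $\beta=1$, each result is asserted for all $s\ge s_0$, where $s_0$ may depend on the other parameters of that result but not on $\sigma$. When $\beta<1$, there is no restriction on $s$.

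## 3 Algorithms

### 3.1 Methods

Define $Z_0=0$, $v_1=0$, and

$$
h_k=\sqrt{\frac{\alpha_kk^p}{S_k}},\qquad Z_k=\sqrt{\frac{k^pS_k}{\alpha_k}},\qquad b_k=1-\frac{Z_{k-1}}{Z_k},\qquad v_{k+1}=\frac{S_km_k}{Z_k}.
$$

Since $S_km_k=S_{k-1}m_{k-1}-k^pg_k$, the method (1) is exactly

$$
v_{k+1}=(1-b_k)v_k-h_kg_k,\qquad x_{k+1}=x_k+h_kv_{k+1}. \tag{4}
$$

This is an oscillator with time step $h_k$ and friction coefficient $a_k=b_k/h_k$.

### 3.2 Stepsize Policy

Put

$$
\delta_k=\tau_{k+1}-\tau_k,\qquad \varepsilon_k=\frac{\delta_k}{h_k},\qquad \rho=p+\frac{1+\beta}2.
$$

Thus $\varepsilon_k$ compares the speed of the stepsize cycle with that of the oscillator. The limiting friction per unit of $\tau$ is the periodic function

$$
b=\rho-\frac{c'}{2c}\quad\text{in case (G)},\qquad b=-\frac{c'}{2c}\quad\text{in case (P)}.
$$

With a bar denoting the mean over a period, our exponent is

$$
\theta_*=\overline{\Phi(b)},\qquad \Phi(u)=\min_{|q|\le\chi}\frac{2u}{2+q}=\frac{4u-2\chi|u|}{4-\chi^2}. \tag{5}
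$$

In case (P), $\overline b=0$ and hence $\theta_*<0$.

Estimates below hold for $k\ge k_0$, where $k_0$ may depend on all parameters. The implied constants in the lemmas do not depend on $s$ or $\sigma$. Those in the final rates may.

**Lemma 2.** Under Assumption 3,

$$
h_k^2\asymp sk^{-1-\beta},\quad \delta_k\asymp k^{\gamma-1},\quad \varepsilon_k\asymp s^{-1/2}k^{\gamma-(1-\beta)/2},\quad Z_k\asymp s^{-1/2}k^\rho.
$$

Consecutive terms of $h_k$, $\delta_k$ and $\varepsilon_k$ have ratio $1+\mathcal O(\delta_k)$. Moreover,

$$
b_k/\delta_k-b(\tau_k)\to0,\qquad a_k=\mathcal O(\varepsilon_k),\qquad a_{k+1}-a_k=\mathcal O(\varepsilon_k\delta_k).
$$

*Proof.* Comparison with an integral gives $k^p/S_k=(p+1)/k+\mathcal O(k^{-2})$. The orders and ratios follow, using $1/k=\mathcal O(\delta_k)$. Expanding $\log(Z_k/Z_{k-1})$ gives

$$
b_k=\frac{2p+1}{2k}+\frac{\beta}{2(k+\sigma)}-\frac{c'(\tau_k)}{2c(\tau_k)}\delta_k+\mathcal O(\delta_k^2).
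$$

This proves the limit. It also shows that $b_k=\mathcal O(\delta_k)$ and $b_{k+1}-b_k=\mathcal O(\delta_k^2)$, which give the bounds on $a_k$. ∎

We collect the small quantities in

$$
\epsilon=\sup_{k\ge k_0}\Big(\varepsilon_k+\frac{h_k}{\varepsilon_k}+\Big|\frac{b_k}{\delta_k}-b(\tau_k)\Big|\Big),\qquad \eta_k=h_k^2+\varepsilon_k\delta_k\le\epsilon\delta_k.
$$

By Lemma 2, we can make $\epsilon$ as small as we wish by increasing $k_0$, after first increasing $s$ if $\beta=1$. We always take $\epsilon\le1$, so that $\delta_k\le h_k\le\varepsilon_k$. If $\beta<1$, then $\sum_k\eta_k<\infty$.

## 4 Convergence Results

### 4.1 Mean-Variance Framework

In this subsection and the next, we translate so that $x_*=0$ and $F_*=0$. Define

$$
E_k=F(x_k)+\tfrac12\|v_k\|^2,\qquad V_k=E_k+\lambda_k\langle x_k,v_k\rangle,\qquad \lambda_k=a_k-\tfrac12\Phi(a_k).
$$

**Lemma 3.** Under Assumptions 1–3, if $\epsilon$ is small, then $V_k\asymp E_k$ and

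$$
\mathbb E_kV_{k+1}\le\big(1-\Phi(b_k)+C\eta_k\big)V_k+CMh_k^2. \tag{6}
$$

For quadratic $F$, the same holds with $\Phi$ replaced throughout by the identity.

*Proof.* The squared norms of $x_k$, $v_k$ and $\nabla F(x_k)$ are $\mathcal O(E_k)$. Hence $V_k=(1+\mathcal O(\varepsilon_k))E_k$.

By (4), the increments of $x_k$ and $v_k$ have conditional means $h_kv_k+\mathcal O(h_k^2\sqrt{E_k})$ and $-b_kv_k-h_k\nabla F(x_k)$. Their conditional second moments are $\mathcal O(h_k^2(E_k+M))$. Since $\nabla F$ is Lipschitz,

$$
\mathbb E_kE_{k+1}=E_k-b_k\|v_k\|^2+\mathcal O\big(h_k^2(E_k+M)\big),
$$

$$
\mathbb E_k\langle x_{k+1},v_{k+1}\rangle=\langle x_k,v_k\rangle+h_k\big(\|v_k\|^2-\langle x_k,\nabla F(x_k)\rangle\big)+\mathcal O\big(\delta_kE_k+h_k^2(E_k+M)\big).
$$

The function $\Phi$ is Lipschitz and positively homogeneous. Thus $\lambda_{k+1}-\lambda_k=\mathcal O(\varepsilon_k\delta_k)$ and $b_k-h_k\lambda_k=\frac12\Phi(b_k)$. It follows that

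$$
\mathbb E_kV_{k+1}-V_k=-\tfrac12\Phi(b_k)\|v_k\|^2-h_k\lambda_k\langle x_k,\nabla F(x_k)\rangle+\mathcal O(\eta_kE_k+Mh_k^2).
$$

Now $h_k\lambda_k=\frac{1\pm\chi}2\Phi(b_k)$, where the sign is that of $b_k$. In either case, (3) gives

$$
h_k\lambda_k\langle x_k,\nabla F(x_k)\rangle\ge\Phi(b_k)F(x_k).
$$

Finally, $\Phi(b_k)E_k=\Phi(b_k)V_k+\mathcal O(\eta_kE_k)$, which proves (6). For quadratics, use (3) with $\chi=0$. ∎

### 4.2 Upper Bounds

**Theorem 4.** Under Assumptions 1–3, for every $\theta<\theta_*$,

$$
\mathbb E[F(x_k)]-F_*=\mathcal O\big(e^{-\theta\tau_k}+Mk^{-\beta}\big).
$$

*Proof.* Choose $\theta'\in(\theta,\theta_*)$ with $\theta'\ne\beta$. Comparing a Riemann sum with its integral, for small $\epsilon$ we obtain

$$
\sum_{i=j}^{k-1}\big(\Phi(b_i)-C\eta_i\big)\ge(\theta_*-C'\epsilon)(\tau_k-\tau_j)-C'\ge\theta'(\tau_k-\tau_j)-C'.
$$

Iterating (6) now gives

$$
\mathbb EV_k=\mathcal O\Big(e^{-\theta'\tau_k}+M\sum_{j<k}j^{-1-\beta}e^{-\theta'(\tau_k-\tau_j)}\Big).
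$$

In case (G), the sum is $\mathcal O(k^{-\theta'}+k^{-\beta})$. In case (P), $\theta'<0$, so the sum is $\mathcal O(e^{-\theta'\tau_k})$. ∎

On quadratics, the profile does not affect the rate.

**Theorem 5.** Under Assumptions 1–3, if $F$ is quadratic, then $\mathbb E[F(x_k)]-F_*=\mathcal O(k^{-\beta})$. Moreover, if (4) is started at time $k_0$ from an arbitrary random state, then for all $u>0$,

$$
\mathbb P\Big(\sup_{k\ge k_0}E_k\ge u\Big)\le\frac{C(\mathbb EE_{k_0}+M)}{u}. \tag{7}
$$

*Proof.* Since $Z_k\asymp k^\rho$ and $\sum b_i^2<\infty$, we have $\sum_{i=j}^{k-1}b_i=\rho\log(k/j)+\mathcal O(1)$. The sum of the $\eta_i$ over the same range is bounded if $\beta<1$, and is at most $\epsilon\log(k/j)$ if $\beta=1$. As $\rho>\beta$, there is $\rho'>\beta$ with

$$
\pi_{j,k}:=\prod_{i=j}^{k-1}(1-b_i+C\eta_i)\le C'(j/k)^{\rho'}.
$$

Iterating the quadratic version of (6) gives the rate.

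Next let $w_j=\sup_{k\ge j}\pi_{j,k}\in[1,C']$. Then $w_{j+1}\pi_{j,j+1}\le w_j$. Hence $w_kV_k+CC'M\sum_{i\ge k}h_i^2$ is a nonnegative supermartingale, and its maximal inequality gives (7). ∎

The profile is also harmless in dimension one. The proof uses the classical adiabatic invariance of the area enclosed by an orbit.

**Theorem 6.** Under Assumptions 1 and 3, if $d=1$, $\beta<1$ and the gradients are exact, then $F(x_k)-F_*=\mathcal O(k^{-\rho})$.

*Proof.* Let $\phi_t$ be the flow of $\dot x=v$, $\dot v=-F'(x)$, and let $z=(x,v)\ne0$. The orbit of $z$ is a closed level curve of $E=F(x)+v^2/2$. Write $T(z)$ for its period and $I(z)\asymp\|z\|^2$ for the enclosed area. Then $dI/dE=T$ and $I=\int_0^Tv(t)^2\,dt$.

The angular speed $(v^2+xF'(x))/\|z\|^2$ lies between two positive constants, and $\phi_t$ is Lipschitz for bounded $t$. Therefore $T\asymp1$, and $T$ has local Lipschitz constant $\mathcal O(1/\|z\|)$. Define

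$$
J=\log I,\qquad \psi=v\,\partial_vJ-1=\frac{Tv^2}I-1,\qquad K(z)=\frac1T\int_0^Tt\,\psi(\phi_tz)\,dt.
$$

Since $\psi$ has mean zero on each orbit, $\frac d{dt}K(\phi_tz)=\psi(\phi_tz)$. The functions $\psi$ and $K$ are bounded and have local Lipschitz constants $\mathcal O(1/\|z\|)$. Also, $\nabla J$ has size $\mathcal O(1/\|z\|)$ and local Lipschitz constant $\mathcal O(1/\|z\|^2)$.

We may assume that $z_k=(x_k,v_k)$ never vanishes. By (4),

$$
z_{k+1}=\phi_{h_k}(z_k)-b_k(0,v_k)+\mathcal O(h_k^2\|z_k\|).
$$

Consequently,

$$
J(z_{k+1})-J(z_k)=-b_k(1+\psi(z_k))+\mathcal O(h_k^2),
$$

$$
K(z_{k+1})-K(z_k)=h_k\psi(z_k)+\mathcal O(\delta_k+h_k^2).
$$

Thus $J(z_k)+a_kK(z_k)$ has increments $-b_k+\mathcal O(\eta_k)$. Summation gives $J(z_k)=-\rho\log k+\mathcal O(1)$. ∎

### 4.3 Radius and Direction Analysis

For the lower bounds, we prescribe a trajectory and then find an objective that produces it. The trajectory will rotate quickly while its radius and the subspace of rotation change slowly.

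Let $q$ be smooth, with the same period as $c$ and with $\max|q|<\chi$. Define $r(\tau)>0$ and $\theta_q$ by

$$
(2+q)r^2=\exp\Big(-\int_0^\tau\frac{2b}{2+q}\Big),\qquad \theta_q=\overline{2b/(2+q)}.
$$

Then $r^2e^{\theta_q\tau}$ is positive, smooth and periodic, and

$$
\big((2+q)r^2\big)'=-2br^2. \tag{8}
$$

Equation (8) is the energy balance of an orbit with kinetic energy $\frac\Lambda2r^2$ and objective value $\frac\Lambda2(1+q)r^2$. These values must satisfy (2), so points with different values of $qr^2$ must be well separated.

For two times $\tau$ and $\tilde\tau$, let a tilde denote evaluation at $\tilde\tau$. Given a curve $\Gamma$ on the unit sphere of $\mathbb R^D$, put

$$
\Delta=|\tau-\tilde\tau|,\qquad \Sigma=r^2+\tilde r^2,\qquad \mathcal D=\Sigma-2r\tilde r\,|\langle\Gamma,\tilde\Gamma\rangle|.
$$

Call $\Gamma$ *admissible* for $q$ if it is $\frac12$-Hölder on $\mathbb R$ and there are $c_0>0$ and $\chi_1<\chi$ such that, for all pairs of times,

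$$
\mathcal D\ge c_0\Sigma\min(\Delta,1),\qquad |qr^2-\tilde q\tilde r^2|\le\chi_1\mathcal D. \tag{9}
$$

**Lemma 7.**

1. If $\theta_q\ne0$, then $q$ has an admissible curve in some finite dimension.
2. There is an absolute constant $D_0$ such that, in case (P), some $q$ with $\theta_q<0$ has an admissible curve in $\mathbb R^{D_0}$.

*Proof.* Assouad (1983) proved that a doubling metric space, equipped with the square root of its metric, has a bi-Lipschitz embedding into some Euclidean space. Applied to the circle, this gives a $1$-periodic map $\zeta:\mathbb R\to\mathbb R^{n_0}$ with

$$
\|\zeta(u)-\zeta(\tilde u)\|^2\asymp\operatorname{dist}(u-\tilde u,\mathbb Z).
$$

Scale it so that $\|\zeta\|\le\frac12$, and set $\Gamma_0=(1,\zeta)/\|(1,\zeta)\|$. This curve is $\frac12$-Hölder. For an absolute constant $c_1>0$,

$$
1-|\langle\Gamma_0(u),\Gamma_0(\tilde u)\rangle|\ge c_1|u-\tilde u|\qquad\text{when }|u-\tilde u|\le\tfrac12.
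$$

We also use the bounds $\mathcal D\ge(1-|\langle\Gamma,\tilde\Gamma\rangle|)\Sigma$ and $\mathcal D\ge(r-\tilde r)^2$.

For part 1, choose $\max|q|<\chi_0<\chi_1<\chi$. For some $K>0$,

$$
|qr^2-\tilde q\tilde r^2|\le\Sigma\min(\chi_0,K\Delta).
$$

Since $\theta_q\ne0$, there is $T\ge1$ such that $(r-\tilde r)^2\ge(\chi_0/\chi_1)\Sigma$ for $\Delta\ge T$. Choose integers $n\ge K/(c_1\chi_1)$ and $m\ge4nT+3$. Let $\Gamma_1$ travel cyclically through the $m$ standard basis vectors of $\mathbb R^m$ along quarter circles, taking time $1/(4n)$ on each. Its values are orthogonal whenever $1/(2n)\le\Delta\le T$.

For $\Gamma(\tau)=\Gamma_0(n\tau)\otimes\Gamma_1(\tau)$ we obtain

$$
\mathcal D\ge\begin{cases}c_1n\Delta\Sigma,&\Delta\le1/(2n),\\ \Sigma,&1/(2n)\le\Delta\le T,\\ (\chi_0/\chi_1)\Sigma,&\Delta\ge T.\end{cases}
$$

This proves (9).

For part 2, take $q=\mu b$ with small $\mu>0$. Since $\overline b=0$,

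$$
\theta_q=-\mu\,\overline{b^2/(2+\mu b)},
$$

so $-\theta_q\asymp\mu$. The periodic function $\log r^2+\theta_q\tau$ and its derivative are bounded uniformly in $\mu$. Hence

$$
|qr^2-\tilde q\tilde r^2|\le C\mu\Sigma\min(\Delta,1),
$$

and there is $T\asymp1/\mu$ such that $(r-\tilde r)^2\ge\Sigma/2$ for $\Delta\ge T$. Set

$$
\Gamma(\tau)=\Gamma_0\Big(\frac{\tau}{2\sqrt T}\Big)\otimes\Gamma_0\Big(\frac\tau{2T}\Big).
$$

Use the first factor when $\Delta\le\sqrt T$, the second when $\sqrt T\le\Delta\le T$, and the radii when $\Delta\ge T$. This gives $\mathcal D\ge C^{-1}\sqrt\mu\,\Sigma\min(\Delta,1)$. Thus (9) holds for small $\mu$, with $D_0=(n_0+1)^2$. ∎

### 4.4 Construction of the Objective

Write $r_k=r(\tau_k)$ and $q_k=q(\tau_k)$.

**Lemma 8.** Suppose that $\theta_q\ne0$ and that $q$ has an admissible curve in $\mathbb R^D$. If $\epsilon$ is small, there are constants $l<l_0<L_0<L$, a function $G\in\mathcal F_{l_0,L_0}(\mathbb R^{4D})$ minimized at $0$, and a solution $(y_k,v_k)_{k\ge k_0}$ of (4) with

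$$
g_k=\nabla G(y_k),\qquad \|y_k\|\asymp r_k.
$$

Moreover, for a fixed matrix $H$ and some $\varrho>0$, the Hessian of $G$ equals $H$ on the ball of radius $\varrho h_kr_k$ about each $y_k$.

*Proof.* Choose $l<l_0<L_0<L$ with $l_0L_0=\Lambda^2$ and

$$
\chi_2:=\frac{\sqrt{L_0}-\sqrt{l_0}}{\sqrt{L_0}+\sqrt{l_0}}>\chi_1.
$$

We will choose a small tolerance $\nu$, then a large number $N$, and finally a small $\epsilon$.

**Step 1: the trajectory.** Choose $\omega_1,\omega_2>0$ with irrational ratio, $\omega_1^2+\omega_2^2=2\Lambda$ and $|\omega_i^2-\Lambda|\le\nu$. Set

$$
U(t)=\tfrac1{\sqrt2}(\cos\omega_1t,\sin\omega_1t,\cos\omega_2t,\sin\omega_2t),\qquad H=\operatorname{diag}(\omega_1^2,\omega_1^2,\omega_2^2,\omega_2^2)\otimes I_D.
$$

Let $t_k=\sum_{j<k}h_j$, and let $\tau(t)$ interpolate the points $(t_k,\tau_k)$ linearly. Its slope on $[t_k,t_{k+1}]$ is $\varepsilon_k$. Each of $h_k$, $\varepsilon_k$ and $r_k$ varies by at most a constant factor on a $\tau$-interval of length one.

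Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and define

$$
Y_0(t)=r(\tau(t))\Gamma(\tau(t)),\qquad Y=\varphi*Y_0,\qquad X=U\otimes Y,\qquad y_k=X(t_k).
$$

Hölder continuity gives $Y_0(t)-Y_0(t_k)=\mathcal O(\sqrt{\varepsilon_k}\,r_k)$ for $|t-t_k|\le2$. Therefore, for $|t-t_k|\le1$,

$$
\|Y(t)-Y_0(t_k)\|+\sum_{j=1}^4\|Y^{(j)}(t)\|=\mathcal O(\sqrt{\varepsilon_k}\,r_k),\qquad \|Y(t)\|^2=r_k^2\big(1+\mathcal O(\varepsilon_k)\big). \tag{10}
$$

The second estimate holds because $\|Y\|^2$ equals $\varphi*\|Y_0\|^2$ minus a variance of order $\varepsilon_kr_k^2$.

Put

$$
R=X''+HX=2U'\otimes Y'+U\otimes Y'',
$$

$$
Q=\tfrac12\|X'\|^2+\tfrac12\langle X,HX\rangle=\Lambda\|Y\|^2+\tfrac12\|Y'\|^2.
$$

Then $Q'=\langle R,X'\rangle$. Near $t_k$, both $R$ and $R'$ are $\mathcal O(\sqrt{\varepsilon_k}\,r_k)$, and both $Q$ and $\|X'\|^2$ equal $\Lambda r_k^2(1+\mathcal O(\varepsilon_k))$.

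**Step 2: gradients and values.** Define $v_k$ and $g_k$ so that (4) holds. In terms of divided differences,

$$
v_k=X[t_{k-1},t_k],\qquad g_k=-\Big(1+\frac{h_{k-1}}{h_k}\Big)X[t_{k-1},t_k,t_{k+1}]-a_kv_k.
$$

A divided difference of order $j\le3$ at nodes adjacent to $t_k$ equals $X^{(j)}(t_k)/j!+\mathcal O(h_kr_k)$. By Lemma 2,

$$
g_k=-X''(t_k)-a_kX'(t_k)+\mathcal O(h_kr_k),
$$

$$
g_{k+1}-g_k=-h_kX'''(t_k)+\mathcal O(\varepsilon_kh_kr_k).
$$

Hence $e_k:=g_k-Hy_k$ satisfies

$$
e_k=\mathcal O(\sqrt{\varepsilon_k}\,r_k),\qquad e_{k+1}-e_k=\mathcal O(\sqrt{\varepsilon_k}\,h_kr_k), \tag{11}
$$

and

$$
\langle e_k,y_{k+1}-y_k\rangle=Q(t_k)-Q(t_{k+1})-\Lambda b_kr_k^2+\mathcal O(\eta_kr_k^2).
$$

Define $u_k$, up to an additive constant, by

$$
u_{k+1}-u_k=\langle e_k,y_{k+1}-y_k\rangle.
$$

By (8), the sequence $\varsigma_k=u_k+Q(t_k)-\frac\Lambda2(2+q_k)r_k^2$ has increments $\mathcal O(\epsilon\delta_kr_k^2)$. Choose the constant so that $\varsigma_{k_0}=0$ if $\theta_q<0$, and $\varsigma_k\to0$ if $\theta_q>0$. Since $r_k^2\asymp e^{-\theta_q\tau_k}$, summation gives $\varsigma_k=\mathcal O(\epsilon r_k^2)$.

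Evaluate $\Delta$, $\Sigma$ and $\mathcal D$ at $(\tau_j,\tau_k)$. The two bounds on $\varsigma$ and the first part of (9) give

$$
\varsigma_j-\varsigma_k=\mathcal O\big(\epsilon\Sigma\min(\Delta,1)\big)=\mathcal O(\epsilon\mathcal D).
$$

The second part of (9) then yields

$$
|u_j-u_k|\le\Big(\frac{\Lambda\chi_1}2+\mathcal O(\epsilon)\Big)\mathcal D+\mathcal O(\varepsilon_jr_j^2+\varepsilon_kr_k^2). \tag{12}
$$

**Step 3: estimates for pairs.** Put

$$
\Theta_{jk}=u_j-u_k-\tfrac12\langle e_j+e_k,y_j-y_k\rangle.
$$

We claim that, for some $c_2>0$ and all $j\ne k$,

$$
\begin{aligned}
\|y_j-y_k\|&\ge c_2(h_jr_j+h_kr_k),\\
\|e_j-e_k\|&\le\nu\|y_j-y_k\|,\\
|\Theta_{jk}|&\le\Big(\frac{\Lambda\chi_1}2+\nu\Big)\|y_j-y_k\|^2.
\end{aligned} \tag{13}
$$

Assume $\epsilon\le1/N$, and first suppose that $|t_j-t_k|\ge N$. Then $\min(\Delta,1)\ge C^{-1}N\max(\varepsilon_j,\varepsilon_k)$. By (9),

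$$
\varepsilon_jr_j^2+\varepsilon_kr_k^2=\mathcal O(\mathcal D/N).
$$

The points $U(t_j)\otimes Y_0(t_j)$ and $U(t_k)\otimes Y_0(t_k)$ are at distance at least $\sqrt{\mathcal D}$. So (10) and (11) give

$$
\|y_j-y_k\|\ge\big(1-\mathcal O(N^{-1/2})\big)\sqrt{\mathcal D},\qquad \|e_j\|+\|e_k\|=\mathcal O\big(\sqrt{\mathcal D/N}\big).
$$

Together with (12) and $h_k\le\sqrt{\varepsilon_k}$, these prove (13) for large $N$ and small $\epsilon$. Fix such an $N$.

Now suppose that $0<t_j-t_k\le N$, so that $\Delta\le1$. Since $\omega_1/\omega_2$ is irrational and $U'\ne0$, there is $c_3=c_3(N)>0$ with $\|U(t_j)-U(t_k)\|\ge c_3(t_j-t_k)$. For small $\epsilon$, (10) gives

$$
\|y_j-y_k\|\ge\tfrac12c_3r_k(t_j-t_k).
$$

By (11), $e_i-e_k=\mathcal O(\sqrt\epsilon\,r_k(t_j-t_k))$ for $k\le i\le j$. Hence

$$
\Theta_{jk}=\sum_{i=k}^{j-1}\big\langle e_i-\tfrac12(e_j+e_k),\,y_{i+1}-y_i\big\rangle=\mathcal O\big(\sqrt\epsilon\,r_k^2(t_j-t_k)^2\big).
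$$

Again (13) follows when $\epsilon$ is small.

We add the origin as one more data point, with $y=e=0$ and $u=r=0$. Letting $\tilde r\to0$ in (9) shows that $|q|\le\chi_1$. Since $u_k=\frac\Lambda2q_kr_k^2+\mathcal O(\epsilon r_k^2)$, the estimates (13) also hold for pairs that include the origin.

**Step 4: extension.** Let $\varrho=c_2\nu$. On the ball of radius $\varrho h_kr_k$ about $y_k$, prescribe the values and gradients of

$$
x\mapsto\tfrac12\langle x,Hx\rangle+u_k+\langle e_k,x-y_k\rangle.
$$

At the origin, prescribe value and gradient zero. By (13), these sets are disjoint.

For two points in the same ball, the left side of (2) vanishes. For points $y_j+\xi$ and $y_k+\tilde\xi$ in different sets, it equals

$$
\big|\Theta_{jk}+\tfrac12\langle e_j-e_k,\xi+\tilde\xi\rangle\big|,
$$

where $\|\xi\|+\|\tilde\xi\|\le\nu\|y_j-y_k\|$. Thus the left side is always at most $(\Lambda\chi_1/2+\mathcal O(\nu))\|\Delta x\|^2$.

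In all cases, $\Delta g=\Lambda\Delta x+\mathcal O(\nu\|\Delta x\|)$. So the right side of (2), for the class $\mathcal F_{l_0,L_0}$, is $(\Lambda\chi_2/2+\mathcal O(\nu))\|\Delta x\|^2$. These implied constants depend only on $l_0$ and $L_0$. Since $\chi_1<\chi_2$, condition (2) holds if $\nu$ was chosen small enough. Lemma 1 supplies $G$. ∎

The method starts at $k=1$ with an empty memory. One extra coordinate lets it reach our trajectory.

**Lemma 9.** Let $G\in\mathcal F_{l_0,L_0}(\mathbb R^n)$ with $l<l_0<L_0<L$. Let $(y_k,v_k)_{k\ge k_0}$ solve (4) with $g_k=\nabla G(y_k)$. Then there are $F\in\mathcal F_{l,L}(\mathbb R^{n+1})$ and an initial point such that the exact-gradient iterates of (1) have first component $y_k$ for all $k\ge k_0$.

Moreover, $F(y,z)$ equals $G(y)+\frac\mu2z^2$ plus a compactly supported $C^\infty$ function, for some $\mu\in(l_0,L_0)$. This last function vanishes within a fixed distance of the origin and of every iterate $x_k$ with $k\ge2$.

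*Proof.* Since $1-b_k>0$ for $k\ge2$, we can solve (4) backwards to obtain $(y_2,v_2)$. Set $y_1=y_2-h_1v_2$. Only the equation $v_2=-h_1g_1$ may fail. Let $w=-v_2/h_1-\nabla G(y_1)$ be its defect.

Let $z_k$ be the iterates of (1) on $\frac\mu2z^2$, starting from $z_1=1$. For $k\ge2$, $z_k$ is a nonconstant polynomial in $\mu$. We can therefore choose $\mu\in(l_0,L_0)$ so that $z_k\ne1$ for all $k\ge2$. By Theorem 5, $z_k\to0$. Hence $|z_k-1|\ge\varrho_1$ for all $k\ge2$ and some $\varrho_1\in(0,1]$.

Take a smooth $\psi$, supported in the ball of radius $\varrho_1/2$, with $\nabla\psi(0)=(w,0)$. Define

$$
F(y,z)=G(y)+\frac\mu2z^2+A\,\psi\Big(\frac{(y-y_1,\,z-A)}A\Big).
$$

The last term has Hessian $\mathcal O(1/A)$, so $F\in\mathcal F_{l,L}$ for large $A$. It corrects the gradient at $(y_1,A)$ and vanishes when $|z-A|\ge A\varrho_1/2$. The iterates from $(y_1,A)$ are therefore $(y_k,Az_k)$. ∎

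### 4.5 Convergence and Divergence

We can now show that the exponent in Theorem 4 is exact.

**Theorem 10.** Under Assumption 3, for every $\theta>\theta_*$ there are a finite $d$, an objective $F\in\mathcal F_{l,L}(\mathbb R^d)$ and an initial point such that (1), with exact gradients, satisfies

$$
F(x_k)-F_*\ge e^{-\theta\tau_k}\qquad\text{for all large }k.
$$

*Proof.* Take $q=\chi_0\tanh(nb)$, and let $\chi_0\uparrow\chi$ and $n\to\infty$. By (5), $\theta_q\to\theta_*$. Also $\theta_q>\theta_*$, because $b\not\equiv0$ and $|q|<\chi$. So we can arrange that $\theta_q<\theta$ and $\theta_q\ne0$.

Lemmas 7–9 give an objective minimized at the origin, with

$$
F(x_k)-F_*\ge\tfrac l2\|y_k\|^2\asymp e^{-\theta_q\tau_k}.
$$

This proves the claim. ∎

**Remark 11.** In case (G), Theorems 4 and 10 give convergence on the whole class when

$$
\chi\,\overline{|2\rho-c'/c|}<4\rho,
$$

and divergence on some member when the reverse strict inequality holds. This is the total variation criterion of Section 1.

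For the policy of Xu and Luo, where $c\equiv1$ and $\beta=1$, we get $\theta_*=2(p+1)/(2+\chi)$. For large $s$, the rate $\mathcal O(1/k)$ therefore holds when $p>\chi/2$ and fails when $p<\chi/2$. Their $\mathcal O(1/k)$ theorem, stated for all $p>0$, thus needs a restriction on $p$.

In case (P), $-\theta_*=\chi\,\overline{|(\log c)'|}/(4-\chi^2)$. A profile with one rise and one fall has $\int|(\log c)'|=2\log(\max c/\min c)$ over a period. This gives the growth factor stated in Section 1.

Finally, for polynomial cycles the divergence survives noise and perturbation of the initial point.

**Theorem 12.** Suppose Assumption 3 holds in case (P). Fix $M\ge0$, $\upsilon\in(0,1)$ and $\theta\in(\theta_*,0)$. There are a finite $d$, a $C^\infty$ objective $F\in\mathcal F_{l,L}(\mathbb R^d)$ with $\sup\|\nabla^3F\|\le\upsilon$, and a ball of radius one with the following property. For every initial point in this ball and every oracle satisfying Assumption 2 with $M_V=0$,

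$$
\mathbb P\Big(F(x_k)-F_*\ge e^{|\theta|k^\gamma}\ \text{for all large }k\Big)\ge1-\upsilon.
$$

For some $\theta\in(\theta_*,0)$, one can take $d=4D_0+1$, an absolute constant.

*Proof.* Choose $q$ with $\theta_q<\theta$ as in Theorem 10. For the last assertion, use part 2 of Lemma 7 instead and take $\theta\in(\theta_q,0)$. Apply Lemma 8.

Since $r_k^2\asymp e^{|\theta_q|k^\gamma}$ and $h_k$ decays polynomially, the radii $\varrho h_kr_k$ are bounded below by some $2\varrho_2>0$. Convolve $G$ with an even, smooth probability density supported in the ball of radius $\varrho_2$. This preserves the class $\mathcal F_{l_0,L_0}$ and leaves the gradient unchanged within distance $\varrho_2$ of every $y_k$. It also makes the third derivative bounded.

Lemma 9 now gives a smooth objective $F_1$ and an exact trajectory $\hat x_k$ with $\|\hat x_k\|\ge\|y_k\|$. After decreasing $\varrho_2$, the Hessian of $F_1$ equals $H\oplus\mu$ within distance $\varrho_2$ of every $\hat x_k$ with $k\ge k_0$.

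Set $F(x)=B^2F_1(x/B)$ with $B$ large, and take the unit ball about $B\hat x_1$. Then $F\in\mathcal F_{l,L}$ and $\nabla^3F=\mathcal O(1/B)$. After division by $B$, a run on $F$ becomes a run on $F_1$ with noise variance at most $M/B^2$ and initial deviation at most $1/B$. Since $\nabla F_1$ is Lipschitz, the deviation of the state at the fixed time $k_0$ has second moment $\mathcal O(B^{-2})$.

From time $k_0$ until its norm first reaches $\varrho_2$, the deviation $x_k/B-\hat x_k$ obeys (4) for the quadratic with Hessian $H\oplus\mu$, driven by the noise of this run. By (7), it ever reaches $\varrho_2$ with probability $\mathcal O(B^{-2})$. Choose $B$ so that this probability and $\sup\|\nabla^3F\|$ are at most $\upsilon$.

On the complementary event, $\|x_k-x_*\|\ge B\|y_k\|-\mathcal O(1)$. Strong convexity and $|\theta_q|>|\theta|$ complete the proof. ∎

## 5 Conclusions

Polynomial gradient averaging can diverge under slowly cycling stepsizes that are harmless for SG and for every quadratic. Its worst-case exponent is exactly (5). For geometric cycles this gives a sharp stability criterion. For the polynomial cycles considered here, every nonconstant profile causes divergence on some objective, whatever the averaging exponent.

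These results are asymptotic, and we have not estimated when the growth becomes visible. For geometric cycles, the lower bound uses exact gradients, and convergence at the boundary $\theta_*=0$ is undecided. The smallest dimension in which divergence can occur also remains open.
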